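# A Short Proof of Logarithmic-Time Repeated Sampling of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems that use a determinantal point process (DPP) to diversify their results may need many samples from one kernel. Gillenwater, Kulesza, Mariet, and Vassilvitskii (2019) showed that, for $N$ items with $D$ features, a sample of size $k$ can be drawn in $\mathcal O(k^4\log N+D)$ time after $\mathcal O(ND^2)$ preprocessing. Their proof and its later simplification both rest on the conditional marginals of projection DPPs. We prove the same theorem directly from the definition of a DPP, using the Cauchy–Binet formula and one step of Gaussian elimination. Adapting a volume sampler of Guruswami and Sinop, we generate the items in decreasing order, so that each is found by binary search on a single determinant. The argument also yields the personalized version of the theorem. A variant gives an exact logarithmic-time sampler for all low-rank nonsymmetric DPPs.

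## 1. Introduction

A list of recommendations is more useful when its entries differ from one another. Determinantal point processes (DPPs) express this preference as a distribution over sets, weighting each set by the squared volume that its feature vectors span (Kulesza & Taskar, 2012). A system can then answer every request with a fresh sample.

The classical sampler, however, reads the entire collection each time it runs. Gillenwater et al. (2019) removed this obstacle: their main theorem says that, after preprocessing, the cost of an exact sample is logarithmic in the number of items. In this work we give a simpler proof of that theorem, with the same precomputed data and the same worst-case bounds.

**Simplicity.** Existing proofs accelerate the sampler of Hough et al. (2006), which produces the items of a sample in random order. They must derive the law of the next item given the earlier ones, and then rewrite that law so that it can be summed over a block of items.

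Our first contribution is to show that sorted order makes this work unnecessary. The largest item is at most $t$ exactly when the whole sample lies among the first $t$ items, and the Cauchy–Binet formula gives the weight of that event as one small determinant. Binary search therefore finds the largest item. Eliminating it leaves a problem of the same form with one dimension fewer.

**Personalization.** Gillenwater et al. also allow a user to reweight the features at query time, using a second algorithm and a second identity. Here both of their bounds are cases of one proposition.

**Nonsymmetric kernels.** Sorted order does not depend on orthogonality. Our last contribution uses this fact to sample exactly from any low-rank nonsymmetric DPP in time polynomial in the number of features and logarithmic in the number of items.

**Related work.** The simplest earlier proof that we know is due to Han et al. (2022a, Proposition 1). It writes the conditional marginals as inner products with a projection matrix, and improves the sampling cost to $\mathcal O(k^3\log N+k^4+D)$. We recover the original bound, not this sharper one. Section 3 compares the arguments. Rejection methods (Dereziński, 2019; Barthelmé et al., 2023) also give fast repeated samples, but their time bounds hold in expectation or with high probability.

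The closest work in technique is by Guruswami & Sinop (2012, Section 5). Their volume sampler finds the extreme index by binary search in a table of partial sums of outer products and then recurses, and we take that idea from them. It evaluates coefficients of $D\times D$ characteristic polynomials and rewrites the table after every item, so each sample costs $\mathcal O(kND^2)$. We first reduce to square minors, so that the search needs only determinants of order at most $k$. We also leave the stored sums untouched and update one small matrix, as the tree-based samplers do. The reduction is the mixture decomposition of Hough et al. (2006), whose standard short proof we include. Launay et al. (2020) and Poulson (2020) also sample in index order, but visit every item.

## 2. Background and Notation

Write $[t]=\{1,\dots,t\}$. For a matrix $Z$, let $Z_{EY}$ be the submatrix with rows $E$ and columns $Y$. A colon selects all indices, and $Z_Y=Z_{YY}$. Bold lowercase letters denote columns. The empty determinant equals $1$.

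Let $B\in\mathbb R^{D\times N}$ be a feature matrix, with $D\le N$ and $N\ge2$. The DPP with kernel $L=B^\top B$ is the distribution

$$\mathcal P_L(Y)\propto\det(L_Y),\qquad Y\subseteq[N]. \tag{1}$$

Apart from elementary linear algebra, our only tool is the Cauchy–Binet formula: for every $Z\in\mathbb R^{r\times t}$,

$$\det(ZZ^\top)=\sum_{Y\subseteq[t],\ |Y|=r}\det(Z_{:,Y})^2 . \tag{2}$$

Gillenwater et al. (2019) precompute the following objects:

- an eigendecomposition $C=V\,\mathrm{diag}(\lambda)V^\top$ of the dual kernel $C=BB^\top$, with $V$ orthogonal;
- the matrices $G=V^\top B$ and $H=\mathrm{diag}(\gamma)G$, where $\gamma_i=1/\lambda_i$ (we set $\gamma_i=0$ if $\lambda_i=0$);
- a balanced binary tree $\mathcal T$ whose leaves are the items. The node with leaf set $S$ stores

$$A^{(S)}=\sum_{j\in S}\boldsymbol h_j\boldsymbol h_j^\top,\qquad \Sigma^{(S)}=\sum_{j\in S}\boldsymbol b_j\boldsymbol b_j^\top,\qquad z^{(S)}_i=\gamma_i\sum_{j\in S}G_{ij}^2 .$$

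We use $\Sigma^{(S)}$ only for personalization, and we never use $\boldsymbol z^{(S)}$. We number the items by their leaves from left to right, so that every node is an interval.

As in that work, arithmetic operations, comparisons, and uniform random draws have unit cost, and a symmetric $D\times D$ eigendecomposition costs $\mathcal O(D^3)$. All of our time bounds hold on every run.

## 3. Sublinear Sampling

We view a DPP sample as the column set of a random square submatrix of $G$. The rows of this submatrix are easy to draw, so we draw them first.

**Proposition 1.** *Choose $E\subseteq[D]$ and $Y\subseteq[N]$ with $|E|=|Y|$, with joint probability proportional to $\det(G_{EY})^2$. Then $Y$ has distribution $\mathcal P_L$, and $E$ contains each $i\in[D]$ independently with probability $\lambda_i/(\lambda_i+1)$.*

Proofs are collected in the appendix. Sections A.1–A.3 contain the entire proof of the main theorem.

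It remains to draw $Y$ given $E$. We write $G_{E,:}=MX$, where $X\in\mathbb R^{d\times N}$ is a stored matrix that never changes and $M\in\mathbb R^{|E|\times d}$ is a small working matrix. In this section $X=H_{E,:}$ and $M=\mathrm{diag}(\lambda_E)$; Section 4 makes a different choice. Define the prefix sums

$$P_t=\sum_{j\le t}\boldsymbol x_j\boldsymbol x_j^\top,\qquad 0\le t\le N .$$

For any $M$ with $r$ rows, Equation 2 applied to $MX_{:,[t]}$ reads

$$\det(MP_tM^\top)=\sum_{Y\subseteq[t],\ |Y|=r}\det(MX_{:,Y})^2 . \tag{3}$$

Up to normalization, this is the distribution function of the largest item. Algorithm 1 inverts it, eliminates the item it finds, and recurses.

**Algorithm 1** Largest-First Sampling

```
 1: procedure SAMPLE
 2:     put each i ∈ [D] into E independently w.p. λ_i / (λ_i + 1)
 3:     let M be the working matrix, so that M X = G_{E,:}
 4:     return SAMPLEITEMS(M, N)

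 5: procedure SAMPLEITEMS(M, n)
 6:     if M has no rows then return ∅
 7:     θ ← Uniform(0,1] · det(M P_n Mᵀ)
 8:     y ← least t with det(M P_t Mᵀ) ≥ θ            ▷ Binary search
 9:     apply invertible row operations to M so that M x_y = (1,0,…,0)ᵀ
10:     M′ ← M without its first row
11:     return {y} ∪ SAMPLEITEMS(M′, y − 1)
```

**Proposition 2.** *Let $M\in\mathbb R^{r\times d}$ and $0\le n\le N$ satisfy $\det(MP_nM^\top)>0$.*

*(a) SAMPLEITEMS$(M,n)$ returns each $r$-element set $Y\subseteq[n]$ with probability proportional to $\det(MX_{:,Y})^2$.*

*(b) If each node $S$ of $\mathcal T$ holds $\sum_{j\in S}\boldsymbol x_j\boldsymbol x_j^\top$, then for $r\ge1$ the call SAMPLEITEMS$(M,N)$ costs $\mathcal O(r^2d^2\log N)$.*

Taking $r=d=k$ gives Theorem 1 of Gillenwater et al. (2019).

**Theorem 1** (Sublinear DPP sampling)**.** *For every feature matrix $B\in\mathbb R^{D\times N}$:*

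- *$\mathcal O(ND^2)$ time suffices to compute the eigendecomposition of $C$, the matrices $G$ and $H$, and the tree $\mathcal T$.*
- *From these data, an exact sample of the DPP with kernel $L=B^\top B$ can be drawn in $\mathcal O(k^4\log N+D)$ time, where $k$ is the size of the sample.*

We keep the tree in order to match the original statement. An array holding the prefix sums of $\boldsymbol g_j\boldsymbol g_j^\top$ would serve equally well, with $X=G_{E,:}$ and $M=I$.

The proof also covers $k$-DPPs, which condition on $|Y|=k$. Since $|E|=|Y|$, only Line 2 changes. It must draw a $k$-element set $E$ with probability proportional to $\prod_{i\in E}\lambda_i$, which takes $\mathcal O(kD)$ time (Kulesza & Taskar, 2012, Algorithm 8).

For comparison, Table 1 lists what each proof needs, whether derived or cited, beyond the mixture decomposition and the tree that all three share.

| Step | Gillenwater et al. (2019) | Han et al. (2022a) | This work |
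|---|---|---|---|
| Marginals are minors of a projection kernel $K$ | needed | needed | not needed |
| In random order, the next item is drawn from the diagonal of a Schur complement of $K$ | needed | needed | not needed |
| Weight of a block of items | expansion in $\boldsymbol z^{(S)}$, $A^{(S)}$, and $(K_Y)^{-1}$ | inner product with a projection | Equation 2 itself |
| Update after each item | block update of $(K_Y)^{-1}$ | new projection from an inverse Gram matrix | one elimination step |

*Table 1.* Ingredients of three proofs of Theorem 1.

The first two rows can be replaced by the geometric argument of Hough et al. (2006). That route uses orthonormality to find the normalizer at each step, factors a Gram determinant into squared heights, and sums over the $k!$ orders in which a set can appear. Algorithm 1 produces each set in only one order, and Proposition 2 assumes no orthogonality.

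## 4. Personalized Sampling

Suppose that a user arrives with a $D\times D$ weight matrix $W$, so that the features become $\hat B=WB$. Gillenwater et al. take $W$ to be diagonal; as in Han et al. (2022b), this restriction is unnecessary.

The new dual kernel $WCW^\top=\hat V\,\mathrm{diag}(\hat\lambda)\hat V^\top$ is small enough to diagonalize at query time. The new matrix $\hat G=\hat V^\top WB$ is too large to form, but Algorithm 1 needs only the factorization

$$\hat G_{E,:}=MX,\qquad M=(\hat V_{:,E})^\top W,\qquad X=B. \tag{4}$$

The node sums of this $X$ are the stored matrices $\Sigma^{(S)}$. Proposition 2 with $d=D$ therefore gives Theorem 2 of Gillenwater et al. (2019).

**Theorem 2** (Sublinear personalized DPP sampling)**.** *For every feature matrix $B\in\mathbb R^{D\times N}$:*

- *$\mathcal O(ND^2)$ time suffices to compute $C$ and $\mathcal T$.*
- *From these data and any $W$, an exact sample of the DPP with kernel $(WB)^\top(WB)$ can be drawn in $\mathcal O(k^2D^2\log N+D^3)$ time, where $k$ is the size of the sample.*

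## 5. Nonsymmetric Sampling

This section is not needed for Theorems 1 and 2. Let $L=B^\top JB$, where $J\in\mathbb R^{D\times D}$ is any matrix for which all principal minors of $L$ are nonnegative. Equation 1 still defines a distribution. Proposition 1 is no longer available, but we can still search for the items in decreasing order.

Let $P_t=\sum_{j\le t}\boldsymbol b_j\boldsymbol b_j^\top$. For a set $Y$ of items already selected, define

$$f_Y(t,s)=\det\begin{pmatrix}I+sJP_t& JB_{:,Y}\\ -(B_{:,Y})^\top&0\end{pmatrix}. \tag{5}$$

The next identity is a low-rank form of a standard formula for sums of principal minors (Kulesza & Taskar, 2012, Theorem 2.1).

**Proposition 3.** *If $Y\subseteq\{t+1,\dots,N\}$, then*

$$f_Y(t,s)=\sum_{T\subseteq[t]}s^{|T|}\det(L_{T\cup Y}).$$

**Algorithm.** Let $F_Y(t)=f_Y(t,1)$. To sample with a prescribed size $k$, let $F_Y(t)$ instead be the coefficient of $s^{k-|Y|}$ in $f_Y(t,s)$. Start with $Y=\emptyset$ and $n=N$, and repeat:

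1. Draw $\theta$ uniformly from $(0,F_Y(n)]$.
2. Find by binary search the least $y\in\{0,\dots,n\}$ with $F_Y(y)\ge\theta$.
3. If $y=0$, return $Y$. Otherwise add $y$ to $Y$ and set $n=y-1$.

**Theorem 3** (Sublinear nonsymmetric DPP sampling)**.** *Let $L=B^\top JB$ have nonnegative principal minors. Then:*

- *The matrices $P_0,\dots,P_N$, which do not depend on $J$, can be computed in $\mathcal O(ND^2)$ time.*
- *From these data, an exact sample of $\mathcal P_L$ can be drawn in $\mathcal O((k+1)D^3\log N)$ time, where $k$ is the size of the sample.*
- *For any size $k\ge1$ of positive probability, an exact sample conditioned on that size can be drawn in $\mathcal O(kD^4\log N)$ time.*

For comparison, Han et al. (2022a) give an exact $\mathcal O(ND^2)$ sampler. They also give a sublinear rejection sampler, whose bound assumes an orthogonality constraint and can be exponential in $D$. The sublinear Markov chain sampler of Han et al. (2022b) is approximate. We know of no earlier exact sampler with cost $\mathrm{poly}(D)\log N$ for all such kernels.

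## 6. Conclusion

Logarithmic-time DPP sampling follows from two observations: a DPP sample is the column set of a random minor, and the distribution function of its largest column is a determinant. They give both exact sampling theorems of Gillenwater et al. (2019), and the second observation extends to nonsymmetric kernels. Our analysis assumes exact arithmetic. We have not studied the numerical stability or practical speed of these samplers.

## A. Proofs

### A.1. Proof of Proposition 1

We have $G^\top G=L$ and $GG^\top=\mathrm{diag}(\lambda)$. Applying Equation 2 to $(G_{:,Y})^\top$ and to $G_{E,:}$ gives the two marginal weights:

$$\sum_{E:\,|E|=|Y|}\det(G_{EY})^2=\det(L_Y),\qquad \sum_{Y:\,|Y|=|E|}\det(G_{EY})^2=\prod_{i\in E}\lambda_i .$$

The first is proportional to $\mathcal P_L(Y)$. The second, divided by $\prod_{i=1}^D(\lambda_i+1)$, is the probability that the independent choices produce $E$. ∎

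### A.2. Proof of Proposition 2

**(a)** We use induction on $r$; the case $r=0$ is trivial. Let $Y^*$ have the claimed distribution. By Equation 3, $\det(MP_tM^\top)$ is nondecreasing on $0\le t\le N$ and vanishes at $t=0$. Hence $1\le y\le n$, and for every $t\le n$,

$$\Pr(y\le t)=\Pr\big(\theta\le\det(MP_tM^\top)\big)=\frac{\det(MP_tM^\top)}{\det(MP_nM^\top)}=\Pr(\max Y^*\le t).$$

So $y$ is distributed as $\max Y^*$. In particular, $y$ belongs to a set of positive weight, so $M\boldsymbol x_y\ne0$ and Line 9 can be carried out.

The row operations multiply all weights by the same positive constant. After them, expansion along the column $M\boldsymbol x_y=(1,0,\dots,0)^\top$ gives

$$\det(MX_{:,T\cup\{y\}})^2=\det(M'X_{:,T})^2\qquad\text{for all }T\subseteq[y-1],\ |T|=r-1 .$$

Thus, given $\max Y^*=y$, the rest of $Y^*$ equals $T$ with probability proportional to $\det(M'X_{:,T})^2$. These weights have positive sum $\det(M'P_{y-1}M'^\top)$, so by induction the recursive call samples from this distribution.

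**(b)** To execute Line 8, start at the root with $P=0$. At an internal node, let $A$ be the sum held by the left child. If $\det(M(P+A)M^\top)\ge\theta$, move left; otherwise add $A$ to $P$ and move right.

By monotonicity, the current node $\{a+1,\dots,b\}$ always contains $y$, and $P=P_a$. The walk therefore ends at leaf $y$ with $P=P_{y-1}$, which is the matrix that Line 7 needs in the next call. The first call reads $P_N$ from the root.

There are $r$ walks of $\mathcal O(\log N)$ steps each. Since $M$ has full row rank, $r\le d$, so each step costs $\mathcal O(rd^2)$. Line 9 costs $\mathcal O(rd)$ per item. The total is $\mathcal O(r^2d^2\log N)$. ∎

### A.3. Proof of Theorem 1

Forming $C$, $G$, and $H$ costs $\mathcal O(ND^2)$, as does the eigendecomposition, since $D\le N$. Each of the $2N-1$ nodes is filled in $\mathcal O(D^2)$ time, directly at a leaf and otherwise by adding the contents of its children.

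Line 2 costs $\mathcal O(D)$ and selects only indices with $\lambda_i>0$. Put $k=|E|$, $X=H_{E,:}$, and $M=\mathrm{diag}(\lambda_E)$. Then $MX=G_{E,:}$ and $\det(MP_NM^\top)=\prod_{i\in E}\lambda_i>0$. By Propositions 1 and 2(a), the output has size $k$ and distribution $\mathcal P_L$.

The columns of $X$ and its node sums $A^{(S)}_E$ are read from $H$ and $\mathcal T$ only when needed. Proposition 2(b) with $r=d=k$ bounds the remaining cost by $\mathcal O(k^4\log N)$. ∎

### A.4. Proof of Theorem 2

The preprocessing is as in Section A.3. At query time, form and diagonalize $WCW^\top$, draw $E$ using $\hat\lambda$, and form the matrix $M$ of Equation 4. These steps cost $\mathcal O(D^3)$, and $\det(MP_NM^\top)=\prod_{i\in E}\hat\lambda_i>0$.

Proposition 1, applied to $WB$, and Proposition 2(a) show that the output has the required distribution. Proposition 2(b) with $r=k$ and $d=D$ bounds the remaining cost by $\mathcal O(k^2D^2\log N)$. ∎

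### A.5. Proof of Proposition 3

Let $Z=\mathrm{diag}(\zeta_1,\dots,\zeta_N)$. Sylvester's identity $\det(I+UU')=\det(I+U'U)$, followed by expansion in principal minors, gives

$$\det(I+JBZB^\top)=\det(I+ZL)=\sum_{S\subseteq[N]}\det(L_S)\prod_{j\in S}\zeta_j .$$

For $\epsilon\neq0$, set $\zeta_j=s$ on $[t]$, $\zeta_j=1/\epsilon$ on $Y$, and $\zeta_j=0$ elsewhere. Replace the zero block in Equation 5 by $\epsilon I$. Block elimination shows that the resulting determinant equals

$$\epsilon^{|Y|}\det\!\big(I+sJP_t+\epsilon^{-1}JB_{:,Y}(B_{:,Y})^\top\big)=\sum_{S\subseteq[t]\cup Y}s^{|S\cap[t]|}\,\epsilon^{|Y\setminus S|}\det(L_S).$$

As $\epsilon\to0$, the determinant tends to $f_Y(t,s)$, and only the terms with $Y\subseteq S$ remain. ∎

### A.6. Proof of Theorem 3

Each $P_t$ is obtained from $P_{t-1}$ in $\mathcal O(D^2)$ time, which gives the preprocessing bound.

Let $Y^*$ have the target distribution, with or without the size constraint. The algorithm maintains $Y\subseteq\{n+1,\dots,N\}$. By Proposition 3, for $t\le n$ the value $F_Y(t)$ is the total weight of the event $Y^*\setminus[t]=Y$. With the convention $\max\emptyset=0$, it follows that

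$$\frac{F_Y(t)}{F_Y(n)}=\Pr\big(\max(Y^*\cap[n])\le t\ \big|\ Y^*\setminus[n]=Y\big).$$

Each round therefore draws the next largest item of $Y^*$, or the outcome that none remains, with the correct conditional probability. The denominator is positive at the start, and it stays positive because only outcomes of positive probability are drawn. By the chain rule, the output is distributed as $Y^*$.

A sample of size $k$ takes $k+1$ rounds, each with $\mathcal O(\log N)$ evaluations of $F_Y$. A set of positive weight has at most $\mathrm{rank}(L)\le D$ items, so the matrix in Equation 5 has order at most $2D$. One value of $f_Y$ thus costs $\mathcal O(D^3)$. As a polynomial in $s$, $f_Y(t,s)$ has degree at most $D$, so its coefficients can be interpolated from $D+1$ values in $\mathcal O(D^4)$ total time. Both sampling bounds follow. ∎
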